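# Spatial Random Trees and the Ising Model: Sharp Approximation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial random tree (SRT) is a multiscale image model in which both the tree and its hidden states are random. We determine what the random tree gains when the target is the 2-D Ising model with coupling $0<\beta\le1$ and the error is relative entropy per pixel on large grids. With $K\ge(2/\beta)^\kappa$ states, where $\kappa$ is an absolute constant, the best SRT has error of order $\beta^4/(\log(2/\beta)+\beta\log K)$. The best fixed tree has error of order $\beta^3/\log K$. We also construct an SRT with a bounded number of states whose error is $O(\beta^4\log(2/\beta))$ on grids of side $2^r-1$. Fixed trees with a bounded number of states have error of order $\beta^2$. The lower bounds extend to all positive nearest-neighbor Markov random fields with uniform conditional dependence between neighbors. For any such field, an SRT needs $\exp(\Omega(1/\varepsilon))$ states to reach error $\varepsilon$ as $\varepsilon\to0$.

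**Index Terms**

Context-free grammars, Markov random fields, multiscale models, redundancy, sum-product networks.

## I. Introduction

In this work, we ask how well spatial random trees can approximate Markov random fields. SRTs were introduced by Pollak, Siskind, Harper, and Bouman [10]. Earlier multiscale models [2, 8] place hidden states on a tree chosen in advance. An SRT draws the tree from a grammar, and the Center-Surround algorithm of [10] still computes its likelihood exactly.

It is shown in [10] that SRTs include the fixed quadtree models of [2], but the gain in accuracy is not quantified. We measure it for the Ising model, the standard Markov model of a binary image. Our criterion is the *redundancy*, that is, the expected loss of log-likelihood per pixel relative to the true law.

Our main result gives the smallest redundancy attainable on large grids with $K$ states, up to absolute constant factors. For coupling $0<\beta\le1$ and $K\ge(2/\beta)^\kappa$,

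$$R_{\rm srt}(\beta,K)\asymp\frac{\beta^4}{\log(2/\beta)+\beta\log K},\qquad R_{\rm fix}(\beta,K)\asymp\frac{\beta^3}{\log K}.\tag{1}$$

At any fixed coupling in this range, including the critical one, both rates are of order $1/\log K$. The random tree then gains at most a constant factor. At weak coupling it gains much more: a fixed tree needs $\exp(\Omega(\beta^{-1}\log(2/\beta)))$ states to match an SRT with polynomially many.

Our second contribution is an explicit grammar, the *jittered quadtree*, whose number of states is an absolute constant. On grids of side $2^r-1$ it has redundancy $O(\beta^4\log(2/\beta))$ and a linear-time likelihood computation. A fixed tree with a bounded number of states has redundancy of order $\beta^2$, as do independent pixels.

The reason for the difference is as follows. Every tree must cut many pairs of neighboring pixels. A fixed tree can restore their dependence only through its states, and $K$ states serve about $\beta^{-1}\log K$ pairs. A random tree can instead conceal the position of a cut. This works until the cut is long enough to be detected in the image, at a length of about $\beta^{-2}\log(2/\beta)$.

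Section II defines the models. Section III proves the lower bounds, for general Markov fields and also for general sum-product networks. Section IV gives the matching constructions, and Section V presents the jittered quadtree. Section VI compares the results with earlier work and identifies the ideas we have borrowed.

## II. Background

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $D(\cdot\|\cdot)$ for relative entropy, $H$ for entropy, and $I$ for mutual information.

An image $\mathbf u=(u_p)$ assigns a value from a finite alphabet to each pixel $p$ of the $n\times n$ grid. A ***bond*** is a pair of horizontally or vertically adjacent pixels.

### A. SRTs and Tree Networks

An SRT with $K$ nonterminal states is given by a root distribution and by probabilities for rules of the forms

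$$j\xrightarrow{h}k,l,\qquad j\xrightarrow{v}k,l,\qquad j\to u.$$

The first rule stacks the images of two children of equal width. The second places two images of equal height side by side. The third emits a pixel. A finite tree that meets all the size requirements is ***admissible***, and it then has a unique layout on a grid [10, Theorem 1]. The ***law*** of an SRT on $n\times n$ images is obtained by conditioning on an admissible tree of that size, whenever this event has positive probability.

It is convenient to place SRTs in a larger class.

**Definition 1 (Tree networks).** *A **tree network** is a finite set of units, each with a nonempty set of pixels called its scope. Nonnegative weights are assigned to:*

- *rules $a\to a',a''$, where the scopes of $a'$ and $a''$ partition that of $a$;*
- *rules $a\to u$, where the scope of $a$ is one pixel;*
- *choices of a root unit, whose scope is the whole grid.*

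*The probability of a parse tree is proportional to the product of its weights. The network is a **fixed-tree model with $K$ states** if its scopes are the leaf sets of the vertices of one binary tree on the pixels, with at most $K$ units per scope.*

Tree networks are a binary normal form for complete and decomposable sum-product networks [11]. The law of an SRT is that of the network whose units are pairs (rectangle, state). A fixed-tree model may use nonrectangular scopes and different parameters at every vertex. Quadtrees are covered by inserting copies of a state.

We use two routine constructions. First, suppose that each state of a weighted grammar is tied to a subrectangle of a block, and that each binary rule splits that rectangle. Let $Z_j>0$ be the total weight of the trees rooted at $j$. Multiplying binary weights by $Z_kZ_l/Z_j$ and terminal weights by $1/Z_j$ turns them into probabilities and preserves the law.

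Second, suppose that a state $\mathsf X$ generates an $L\times L$ block. Add a state $\mathsf Y$, a root state $\mathsf Z$, and the rules

$$\mathsf Y\xrightarrow{v}\mathsf X,\mathsf Y,\qquad \mathsf Y\xrightarrow{v}\mathsf X,\mathsf X,\qquad \mathsf Z\xrightarrow{h}\mathsf Y,\mathsf Z,\qquad \mathsf Z\xrightarrow{h}\mathsf Y,\mathsf Y.\tag{2}$$

For $n=2L,3L,\dots$, the resulting law consists of independent copies of the block.

### B. The Ising Model and Redundancy

Let $u_p\in\{-1,1\}$, and put $\tau_e=u_pu_q$ for each bond $e=pq$. For a vector $\theta$ of couplings, let

$$\mu_\theta(\mathbf u)=\exp(\theta\cdot\tau-\psi(\theta)),$$

where $\psi$ normalizes the law. The ***Ising model*** with coupling $\beta$ is $\mu=\mu_{\beta\mathbf 1}$. We always assume $0<\beta\le1$.

**Definition 2.** *The **redundancy** of a law $Q$ for a target $\mu$ is $n^{-2}D(\mu\|Q)$. For the Ising target, $R_{\rm srt}(\beta,K)$ is the lower limit, as $n\to\infty$, of the infimum of the redundancy over SRTs with at most $K$ states. The quantity $R_{\rm fix}(\beta,K)$ is defined in the same way for fixed-tree models.*

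The conditional mean of a pixel given all others is at most $4\beta$ in absolute value, so $|\mathbf E_\mu\tau_e|\le4\beta$. Partition the pixels, and obtain $\mu^0$ by setting to zero the couplings of the $N$ bonds between classes. On those bonds $\mathbf E_{\mu^0}\tau_e=0$. Hence

$$D(\mu\|\mu^0)\le D(\mu\|\mu^0)+D(\mu^0\|\mu)=\beta\sum_{e\text{ between classes}}\mathbf E_\mu\tau_e\le4\beta^2N.\tag{3}$$

In particular, independent fair pixels have redundancy at most $8\beta^2$.

## III. Lower Bounds

### A. Coupled Fields

In this section the target $\mu$ need not be an Ising model.

**Definition 3.** *Let $0<\gamma\le1$. A strictly positive nearest-neighbor Markov random field is **$\gamma$-coupled** if the following holds for every bond $pq$ and every assignment to the other pixels. There are functions $f,g$ with values in $[-1,1]$ such that the conditional covariance of $f(u_p)$ and $g(u_q)$ is at least $\gamma$.*

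**Example 1.** In the Ising model, the conditional covariance of $u_p$ and $u_q$ is $8\sinh(2\beta)/Z^2$, where $Z\le4e^{7\beta}$ is the conditional partition function. So we may take $\gamma=\beta e^{-14\beta}\asymp\beta$.

More generally, take a homogeneous field with finite pair potentials, and suppose that neither the horizontal nor the vertical potential is a sum of single-pixel terms. Only finitely many conditional pair laws occur, and none is a product. The field is therefore $\gamma$-coupled with $\gamma$ independent of $n$. ■

**Theorem 1 (Lower bounds).** *Let $\mu$ be $\gamma$-coupled, and let $K\ge2$ and $S\ge1$. For a suitable absolute constant $C$, define $\ell$ as follows.*

(i) *For fixed-tree models with $K$ states, $\ell=\lceil C\gamma^{-1}\log K\rceil$.*

(ii) *For SRTs with $K$ states, $\ell=\lceil C(\gamma^{-1}\log K+\gamma^{-2}\log(2/\gamma))\rceil$.*

(iii) *For tree networks with at most $Sn^2$ units, $\ell=\lceil C\gamma^{-2}\log(2S/\gamma)\rceil$.*

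*If $n\ge5\ell$, every model in the class has redundancy at least $\gamma^2/(200\ell)$. In addition:*

(iv) *If $n\ge500K$, every fixed-tree model with $K$ states has redundancy at least $c\gamma^2/K^4$.*

The proof occupies the rest of this section.

### B. The Skeleton of a Parse Tree

Fix integers $\ell\ge2$ and $n\ge5\ell$, and put

$$k=\lfloor2n^2/\ell^2\rfloor,\qquad m=\lceil n^2/(25\ell)\rceil.$$

Traverse a parse tree from the leaves upward. Mark a vertex if at least $\ell^2$ pixels of its scope lie in the scope of no marked descendant, and call those pixels its ***piece***. Always mark the root, whose piece consists of the remaining pixels.

There are at most $k$ marked vertices. Every piece has fewer than $2\ell^2$ pixels, because each of two children contributes fewer than $\ell^2$. The ***skeleton*** $\Sigma$ is the set of units at the marked vertices. Its ***shape*** $\Pi$ is the set of their scopes. The shape determines the pieces.

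**Lemma 1.** (i) *In a tree network, the restrictions of the image to the pieces are independent given $\Sigma$.*

(ii) *For each shape there are $m$ bonds $p_1q_1,\dots,p_mq_m$, each joining two different pieces, such that no two of them share a pixel or are joined by a bond.*

**Proof.** See Appendix. ■

The next lemma shows that the shape of an SRT can be described with $O(\log\ell)$ bits per piece, however large the image is.

**Lemma 2.** *There are at most $\binom{n^2+k}{k}^4$ families of at most $k$ rectangles in the grid in which any two members are nested or disjoint.*

**Proof.** See Appendix. ■

### C. An Information Inequality

Let $Q$ be the law of a tree network, with $\Delta=D(\mu\|Q)<\infty$. Draw $\mathbf u$ from $\mu$, and then draw $\Sigma$ from its posterior distribution under the network. The entropies below refer to this joint law.

**Proposition 1.** *If $\mu$ is $\gamma$-coupled, then*

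$$\gamma m\le\sqrt{2m\Delta}+3\sqrt{2mH(\Pi)}+2H(\Sigma|\Pi).\tag{4}$$

The entropy of the shape enters under a square root, whereas that of the states enters linearly. This is the source of the two different rates in Eq. (1).

**Proof.** For each shape, fix bonds as in Lemma 1. Order the pixels by listing those outside these bonds first, followed by $p_1,q_1,p_2,q_2,\dots$. Let $\mathcal F_i$ consist of $\Pi$ and the values of the pixels before $p_i$. Consider four laws for the pair $(u_{p_i},u_{q_i})$:

- $\lambda_i$, the law prescribed by $\mu$ given the neighbors of the pair;
- $\lambda_i'$, its conditional law given $\mathcal F_i$;
- $\lambda_i''$, its conditional law given $\mathcal F_i$ and $\Sigma$;
- $\bar\lambda_i$, the product of the marginals of $\lambda_i''$.

All neighbors of the pair precede it. By the Markov property, $\lambda_i$ is thus the conditional law under $\mu$ given all the preceding pixels. Applying the chain rule for each fixed shape, and for each fixed skeleton, gives

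$$\sum_i\mathbf E D(\lambda_i'\|\lambda_i)\le I(\mathbf u;\Pi)\le H(\Pi),\qquad \sum_i\mathbf E D(\lambda_i''\|\lambda_i')\le I(\mathbf u;\Sigma|\Pi)\le H(\Sigma|\Pi).\tag{5}$$

We also claim that

$$\sum_i\mathbf E D(\lambda_i''\|\bar\lambda_i)\le\Delta.\tag{6}$$

Let $\nu$ be the law of $\mathbf u$ given $\Sigma$, and let $\nu_B$ be its marginal on a piece $B$. The relative entropy between our joint law of $(\mathbf u,\Sigma)$ and that of the network is exactly $\Delta$. The chain rule and Lemma 1(i) therefore give

$$\Delta\ge\mathbf E D(\nu\|Q(\cdot|\Sigma))\ge\mathbf E\Big[\sum_BH(\nu_B)-H(\nu)\Big].$$

The bracket is the sum over all pixels $p$ of the nonnegative terms

$$H_\nu(u_p\mid\text{earlier pixels of its piece})-H_\nu(u_p\mid\text{all earlier pixels}).$$

Since $p_i$ is not in the piece of $q_i$, the term for $q_i$ is at least the mutual information of the pair given the pixels before $p_i$. This proves Eq. (6).

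Choose $f,g$ for $\lambda_i$ as in Definition 3. They are determined by $\mathcal F_i$. Their covariances under any two laws $\lambda,\lambda'$ differ by at most $3\|\lambda-\lambda'\|_1$. Moreover, $\lambda_i'=\mathbf E[\lambda_i''|\mathcal F_i]$, so the law of total covariance gives

$$\operatorname{Cov}_{\lambda_i'}(f,g)\le\mathbf E\big[\|\lambda_i''-\bar\lambda_i\|_1+\|\lambda_i''-\lambda_i'\|_1^2\,\big|\,\mathcal F_i\big].$$

Consequently,

$$\gamma\le\mathbf E\big[\|\lambda_i''-\bar\lambda_i\|_1+3\|\lambda_i'-\lambda_i\|_1+\|\lambda_i''-\lambda_i'\|_1^2\big].$$

Sum over $i$. Pinsker's inequality $\|\lambda-\lambda'\|_1^2\le2D(\lambda\|\lambda')$, the Cauchy-Schwarz inequality, and Eqs. (5,6) now give Eq. (4). ■

### D. Proof of Theorem 1

Suppose that

$$H(\Pi)\le\gamma^2m/288\quad\text{and}\quad H(\Sigma|\Pi)\le\gamma m/8.\tag{7}$$

Then each of the last two terms of Eq. (4) is at most $\gamma m/4$, and $\Delta\ge\gamma^2m/8\ge\gamma^2n^2/(200\ell)$.

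In cases (i) and (ii), $H(\Sigma|\Pi)\le k\log K$. In case (i), $H(\Pi)=0$. In case (ii), Lemma 2 gives $H(\Pi)\le4k\log(e(1+\ell^2))$. In case (iii), $\Sigma$ is a set of at most $k$ units, so both entropies are at most $k\log(e(1+S\ell^2))$. Since $k/m\le50/\ell$, the stated values of $\ell$ imply Eq. (7) when $C$ is large enough.

For (iv), take $\ell=100K$. The shape is deterministic. Assign each bond of Lemma 1(ii) to a scope in $\Pi$ containing exactly one of its endpoints. Such a scope exists because the endpoints lie in different pieces. Divide the bonds assigned to each scope into groups of $K$, and discard the remainders. At most $kK\le m/2$ bonds are discarded, so there are at least $n^2/(5000K^2)$ groups.

Apply the chain rule to $D(\mu\|Q)$, revealing first the pixels outside the groups and then one group at a time. For a given group and past, choose functions $f_i,g_i$ for its bonds as in Definition 3, with $f_i$ acting on the endpoint inside the scope. Form the $K\times K$ matrix of conditional covariances of $f_i$ with $g_j$.

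Under $\mu$ this matrix is diagonal, with diagonal entries at least $\gamma$. Under $Q$, the conditional law is a mixture of at most $K$ laws in which the inside and outside of the scope are independent. The matrix then has rank at most $K-1$. The two matrices thus differ by at least $\gamma$ in operator norm, and by at least $\gamma/K$ in some entry. By Pinsker's inequality, each group contributes at least $\gamma^2/(18K^2)$. ■

## IV. Matching Constructions

From now on $\mu$ is the Ising model, and $\kappa$ is a sufficiently large absolute constant.

### A. Fixed Trees

The first construction applies Wyner's random codebook [15] at every cut.

**Proposition 2.** *Let $K\ge(2/\beta)^\kappa$ and $\ell=\lfloor\log K/(32\beta)\rfloor$. For each $n=2\ell,3\ell,\dots$ there is an SRT with at most $K$ states whose redundancy is at most $9\beta^2/\ell$. Its law is also that of a fixed-tree model with $K$ states.*

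**Proof.** Split an $\ell\times\ell$ block recursively into rectangles, down to single pixels, in any fixed way. Call the set of bonds severed by one split a *cut*. The $\ell^2-1$ cuts partition the bonds of the block, and each has at most $\ell$ bonds. Each side of each rectangle lies along one cut or along the boundary of the block.

Give each cut $G$ a codebook of $M=\lceil6\ell^2\beta^{-2}e^{4\beta\ell}\rceil$ words $\eta\in\{-1,1\}^G$. A state records a rectangle and the indices of the words chosen for the cuts along its sides. Splitting a rectangle chooses a word for the new cut, with weight $1/M$. With $t=\tanh\beta$, a pixel takes the value $u_p$ with weight $\prod_{e\ni p}(1+\sqrt t\,\eta_eu_p)$, the product being over bonds of the block.

Normalize the weights and assemble independent blocks by Eq. (2). For each $n$ the tree structure is fixed. The number of states is at most

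$$2\ell^2M^4+2\le C\ell^{10}\beta^{-8}e^{16\beta\ell}\le C(\log K)^{10}\beta^{-18}\sqrt K\le K.$$

For a bond $e=pq$,

$$(1+\sqrt t\,\eta_eu_p)(1+\sqrt t\,\eta_eu_q)=(1+t\tau_e)(1+\eta_ea_e),\qquad a_e=\frac{\sqrt t\,(u_p+u_q)}{1+t\tau_e}.$$

Since $1+t\tau_e$ is proportional to $e^{\beta\tau_e}$, the law of a block $B$ is proportional to $\mu_B\prod_GW_G$. Here $\mu_B$ is the Ising model on $B$ alone, and $W_G$ is the average of $\prod_{e\in G}(1+\eta_ea_e)$ over the codebook. By Eq. (3),

$$D(\mu\|Q)\le\frac{8\beta^2n^2}{\ell}+\sum_B\Big[\log\mathbf E_{\mu_B}\prod_GW_G-\sum_G\mathbf E_\mu\log W_G\Big].\tag{8}$$

Choose all codebook entries independently and uniformly. For each fixed image, the $W_G$ of one block are independent with mean one. By Jensen's inequality, the first term in the bracket has nonpositive mean.

Next, $|a_e|\le2\sqrt t/(1+t)\le1-e^{-5}$. Thus $W_G\ge e^{-5\ell}$ and $\operatorname{Var}W_G\le e^{4\beta\ell}/M$. Taylor's formula gives, for $w>0$,

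$$w-1-\log w=(1-w)^2\int_0^1\frac{(1-s)\,ds}{(1-s+sw)^2}\le(1-w)^2\big(1+\log^+(1/w)\big).$$

The mean of $-\log W_G$ is therefore at most $6\ell e^{4\beta\ell}/M\le\beta^2/\ell$. There are fewer than $n^2$ pairs $(B,G)$, so some choice of codebooks makes Eq. (8) at most $9\beta^2n^2/\ell$. ■

### B. Random Bond Moving

Take a rectangle and one of its interior columns. Toss a fair coin to assign the column to the left or the right part of the rectangle. Delete the horizontal bonds between the column and the other part, and double the couplings between the column and its own part. We call this a ***move***, and define a move at a row in the same way.

A move makes the two parts independent, so an SRT can implement it. It changes the couplings by a vector $\zeta$ with entries in $\{0,\pm\beta\}$. The other outcome of the coin gives $-\zeta$.

A sequence of moves produces a mixture of Ising models. The following lemma bounds its error in terms of the overlap of two independent perturbations.

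**Lemma 3.** *Let $\xi$ be a random vector indexed by the bonds and taking finitely many values. Suppose that $|\xi_e|\le\beta$ for all $e$ and that $\xi$ always has at most $N$ nonzero entries. If $\xi'$ is an independent copy, then*

$$D\big(\mu\,\big\|\,\mathbf E\,\mu_{\beta\mathbf 1+\xi}\big)\le C(\Gamma+\beta^4N),\qquad\text{where }\Gamma=\log\mathbf E\,e^{2\xi\cdot\xi'}.$$

**Proof.** See Appendix. ■

To bound $\Gamma$, we fix $\xi'$ and reveal the moves $\zeta_1,\zeta_2,\dots$ of $\xi$ from the root down. Suppose that $\mathbf E[e^{2\zeta_i\cdot\xi'}|\text{past}]\le e^{z_i}$, where $z_i$ is determined by the past and $\sum_iz_i\le z$ always. The partial products of $e^{2\zeta_i\cdot\xi'-z_i}$ form a supermartingale, so

$$\mathbf E\exp\Big(2\sum_i\zeta_i\cdot\xi'\Big)\le e^z.\tag{9}$$

### C. Random Trees

**Proposition 3.** *There are an SRT with at most $(2/\beta)^\kappa$ states and an integer $L$ such that the redundancy is $O(\beta^4/\log(2/\beta))$ for $n=2L,3L,\dots$.*

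**Proof.** We may assume that $\beta$ is below a small absolute constant, since independent pixels suffice otherwise. Put $\ell=\lceil100\log(2/\beta)\rceil$ and $h_j=4^j\ell$. Let $J\ge1$ be the largest integer with $32\beta^2h_J\le J$, and put $L=h_J$. Then

$$L\asymp\beta^{-2}\log(2/\beta),\qquad16\beta^2h_j\le(j+1)/2\quad(0\le j\le J).\tag{10}$$

The second statement holds because $4^j/j$ is increasing for $j\ge1$.

*1) The splitting process.* Divide the image into independent $L\times L$ blocks, each with its own coordinates. A rectangle whose longer side $s$ satisfies $h_j<s\le h_{j+1}$ has *level* $j$. A rectangle with $s\le\ell$ is *final*.

Suppose that a rectangle has level $j$ and that its width is at least its height. Its *candidates* are the columns whose coordinate is an odd multiple of $2^{j+1}$ and which have at least $s/3$ columns of the rectangle on each side. Their number is at least

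$$(s/3-2)/2^{j+2}-1\ge2^j\ell/20.$$

Choose a candidate uniformly, make a move there, and continue independently in the two parts. If the height is larger, use rows instead. In each final rectangle, draw the pixels from the Ising model with the modified couplings.

Aspect ratios never exceed 3, and each child has at most $2/3$ of the area of its parent. A doubled horizontal bond touches the first or last column of every later rectangle that contains it, and similarly for vertical bonds. Hence no bond is modified twice. The image therefore has law $\mathbf E\,\mu_{\beta\mathbf 1+\xi}$ with $|\xi_e|\le\beta$, where $\xi$ includes the deletion of the bonds between blocks.

Final rectangles have sides between $\ell/3$ and $\ell$. Deleted bonds lie along their boundaries, and there are no more doubled bonds than deleted ones. Thus Lemma 3 applies with $N=O(n^2/\ell)$.

*2) The states.* A state records a rectangle in the block and four bits telling which of its sides carry doubled bonds. There are at most $16L^4$ such states.

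A final rectangle is generated exactly as follows, in the manner of [8]. Split it recursively down to pixels, and let the state of each proper subrectangle record the values on its border. By the Markov property, a rule only has to draw the borders of the two children. This takes at most $2\ell^22^{4\ell}$ further states for each final state. Including the two states of Eq. (2), the total is $(2/\beta)^{O(1)}$.

*3) The overlap.* A rectangle of level $j$ has area between $h_j^2/3$ and $16h_j^2$. Areas shrink geometrically along the tree, so each pixel lies in $O(1)$ rectangles of level $j$. It follows that there are $O(n^2/h_j^2)$ moves of level $j$. It also follows that a level-$j$ rectangle for $\xi$ meets only $O(1)$ level-$j$ rectangles for $\xi'$, since these all lie in a square of side $12h_j$.

A horizontal bond in a block touches exactly one even column. The power of 2 dividing that coordinate determines the only level at which the bond can be modified. The same holds for vertical bonds. So, for fixed $\xi'$, all but $O(1)$ of the candidates of a move give $\zeta\cdot\xi'=0$. The others give $|\zeta\cdot\xi'|\le8\beta^2h_j$. Averaging over the candidate and the coin, and using Eq. (10), we get

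$$\mathbf E[e^{2\zeta\cdot\xi'}|\text{past}]\le1+\frac{C}{2^j\ell}\big(\cosh(16\beta^2h_j)-1\big)\le\exp\Big(\frac{C'\beta^4h_j^2e^{j/2}}{2^j\ell}\Big).$$

There are at most $2n^2/L$ bonds between blocks. Equation (9) now gives

$$\Gamma\le\frac{4\beta^2n^2}{L}+\frac{C\beta^4n^2}{\ell}\sum_{j\ge0}\Big(\frac{\sqrt e}{2}\Big)^j=O\Big(\frac{\beta^4n^2}{\log(2/\beta)}\Big).$$

The term $\beta^4N$ satisfies the same bound, and Lemma 3 completes the proof. ■

### D. The Exact Orders

**Theorem 2 (Sharp rates).** *There is an absolute constant $\kappa$ such that, for all $0<\beta\le1$ and $K\ge(2/\beta)^\kappa$,*

$$R_{\rm srt}(\beta,K)\asymp\frac{\beta^4}{\log(2/\beta)+\beta\log K},\qquad R_{\rm fix}(\beta,K)\asymp\frac{\beta^3}{\log K}.$$

*Both lower bounds hold for every $K\ge2$.*

**Proof.** The lower bounds follow from Theorem 1(i,ii) and Example 1. Proposition 2 bounds both quantities by $C\beta^3/\log K$. Proposition 3 also bounds $R_{\rm srt}$ by $C\beta^4/\log(2/\beta)$. The smaller of these two bounds has the stated order. ■

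## V. An Explicit Example: The Jittered Quadtree

The grammars of Section IV store sizes in their states, which the model of [10] was designed to avoid. We now let admissibility enforce the sizes.

For $a,b,c,d\in\{0,1\}$, introduce states $\mathsf A_{abcd}$ and $\mathsf B_{abcd}$. The four bits indicate an extra line of pixels on the left, right, top, and bottom. The root is $\mathsf A_{0000}$. For $\epsilon\in\{0,1\}$ and $\bar\epsilon=1-\epsilon$, the rules are

$$\mathsf A_{abcd}\xrightarrow{v}\mathsf B_{a\epsilon cd},\mathsf B_{\bar\epsilon bcd}\qquad\text{with probability }1/16\text{ for each }\epsilon,$$

$$\mathsf B_{abcd}\xrightarrow{h}\mathsf A_{abc\epsilon},\mathsf A_{ab\bar\epsilon d}\qquad\text{with probability }1/2\text{ for each }\epsilon.$$

With the remaining probability $7/8$, the state $\mathsf A_{abcd}$ generates a *cell* of width $1+a+b$ and height $1+c+d$ from the Ising model with coupling $2\beta$. A cell has at most nine pixels, so this takes a bounded number of auxiliary states.

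**Theorem 3 (Separation).** *For $0<\beta\le1$ and every $n=2^r-1$, this SRT has redundancy $O(\beta^4\log(2/\beta))$. Its likelihood can be computed in $O(n^2)$ arithmetic operations. In contrast, for every $K\ge2$,*

$$R_{\rm fix}(\beta,K)\ge c\max\Big(\frac{\beta^2}{K^4},\ \frac{\beta^3}{\log K}\Big).$$

*In particular, as $\beta\to0$, a fixed tree needs $\exp(\Omega(1/(\beta\log(2/\beta))))$ states to match the SRT on large grids.*

**Proof.** We claim that an admissible tree rooted at $\mathsf A_{abcd}$ has width $2^j-1+a+b$ and height $2^j-1+c+d$ for some $j\ge1$, which we call its level. Cells have level 1. Inductively, the two children of a $\mathsf B$-vertex have equal widths and hence equal levels. The two $\mathsf B$-children of an $\mathsf A$-vertex have equal heights, so all four grandchildren have the same level. Adding the sizes proves the claim.

Given $n=2^r-1$, the tree is thus determined above the cells except for the bits $\epsilon$. Every choice of these bits is admissible and has the same probability, so they are independent and fair.

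The rectangle of a level-$j$ vertex consists of a square *core* together with its extra lines. In each coordinate, the core lies strictly between consecutive multiples of $2^j$. For $j\ge2$, the bits assign the middle column to one side, and then the middle row of each half to one side. We regard these three splits as moves.

A horizontal bond has one endpoint in an even column $x$. Exactly one of the rectangles containing its other endpoint is split at $x$, namely the one of the level $j$ for which $x$ is an odd multiple of $2^{j-1}$. Vertical bonds behave in the same way. Thus every bond is modified exactly once. It is either deleted, or doubled and left inside a cell. The law of the SRT is therefore $\mathbf E\,\mu_{\beta\mathbf 1+\xi}$, where $\xi$ is the sum of the moves.

There are $3\cdot4^{r-j}$ moves of level $j$. Each changes at most $2^{j+2}$ bonds and has a fair sign. By Eq. (9) and the inequality $\log\cosh z\le\min(z^2,z)$ for $z\ge0$,

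$$\Gamma\le\sum_{j=2}^r3\cdot4^{r-j}\log\cosh(2^{j+3}\beta^2)\le Cn^2\sum_{j\ge2}\min(\beta^4,2^{-j}\beta^2)=O(n^2\beta^4\log(2/\beta)).$$

Lemma 3 with $N=2n^2$ gives the redundancy bound.

There are $O(n^2)$ cores. Each gives rise to a bounded number of possible rectangles and splits. Restricting the center recursion of [10] to these computes the likelihood in $O(n^2)$ operations. The bounds on $R_{\rm fix}$ follow from Theorem 1(i,iv). ■

## VI. Discussion and Conclusions

### A. Fixed-Tree Multiscale Models

Luettgen, Karl, Willsky, and Tenney [8] represent Markov fields exactly by storing boundary values in the states. Applied to independent blocks of side $c\log K$, their method gives redundancy $O(\beta^2/\log K)$, by Eq. (3). Huang [4] proves an analogous $e^{O(1/\varepsilon)}$ upper bound for local approximation of 2-D quantum states obeying an area law.

Proposition 2 improves the boundary method by a factor of order $\beta$. Theorem 1 shows that the dependence on $K$ cannot be improved, whatever the tree and whether or not it is random.

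For two weakly dependent binary variables, Wyner's common information [15] is of order $\beta$, while the mutual information is of order $\beta^2$. Sula and Gastpar [13] solve the relaxed Gaussian version, in which some conditional dependence may remain. These results are the single-cut antecedents of our rate for fixed trees.

### B. Random Trees and Sum-Product Networks

Adams and Williams [1] found experimentally that random tree structures reduce blocking artifacts. Exponential lower bounds for sum-product networks and their subclasses are known for specially chosen distributions [6, 7, 9], and the limitations of a fixed tree of scopes are studied in [16]. We know of no earlier matching bounds on the error per pixel for a lattice field, for either fixed or random trees.

Our bounds also apply to the extension to nonrectangular regions proposed in [10]. The model of Proposition 3 uses $(2/\beta)^{O(1)}$ units per pixel. By Theorem 1(iii), no tree network with a budget polynomial in $2/\beta$ improves on its redundancy by more than a constant factor, which depends on the degree of the polynomial.

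### C. Sources of the Techniques

Our move is a randomized form of Migdal-Kadanoff bond moving [5]. Writing a coupling vector as an average of tractable ones also underlies the tree-reweighted bounds of [14]. The proof of Lemma 3 adapts the replica coupling argument of Guerra and Toninelli [3], with Lemma 4 below replacing Gaussian integration by parts. Cutting parse trees into balanced pieces is standard in circuit lower bounds (see [9]). Combining the chain rule with Pinsker's inequality is familiar from correlation rounding [12].

### D. Normalization

The algorithms of [10] use the unconditioned probability $\mathbf P(\mathbf u)$. It is at most the conditional probability used here, so our lower bounds hold for it too.

The upper bounds of Theorem 2 also remain valid. If there are $r$ blocks per row, give each of the two nonrecursive rules in Eq. (2) probability $1/r$. The required size then has probability at least $(er)^{-r-1}$, which costs $o(1)$ per pixel. Theorem 3, however, concerns the conditional law only.

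### E. Remaining Questions

We have treated only two dimensions and have not optimized constants. For a large but bounded number of states, Theorems 2 and 3 place the optimal SRT redundancy between the orders $\beta^4/\log(2/\beta)$ and $\beta^4\log(2/\beta)$. The exponent 4 is therefore exact, but the logarithmic factor remains open.

## Appendix

### Proof of Lemma 1

(i) Fix a skeleton $\Sigma$ of positive probability, and cut a parse tree with this skeleton at its marked vertices. Each unit $a\in\Sigma$ yields a partial parse tree rooted at $a$. Its leaves are the pixel values in the piece of $a$ and the units of $\Sigma$ immediately below $a$. Every expanded vertex of this fragment, except its root, has fewer than $\ell^2$ pixel leaves below it in the fragment.

Conversely, gluing any fragments with these properties gives a parse tree with skeleton $\Sigma$, by induction from the leaves. Its weight is a fixed root weight times the product of the weights of the fragments. The fragments are therefore independent given $\Sigma$.

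(ii) A finite set $B\subset\mathbb Z^2$ has at least two boundary bonds in each row and each column that it meets. It thus has at least $4\sqrt{|B|}$ boundary bonds. For a piece, this is at least $2\sqrt2\,|B|/\ell$.

Sum over the pieces, subtract the $4n$ bonds that leave the grid, and divide by two. At least $\sqrt2\,n^2/\ell-2n\ge n^2/\ell$ bonds join different pieces. Select among them greedily. Each selected bond excludes at most 24 others, so at least $m$ are selected. ■

### Proof of Lemma 2

Record four multisets: the upper left corners of the rectangles, their upper right corners, and so on. There are at most $\binom{n^2+k}{k}$ choices for each. We show that they determine the family.

For integers $a\le b$ and $x'\in\{x,x+1\}$, the indicator that $[a,b]$ contains $[x,x']$ equals $\mathbf 1[a\le x]-\mathbf 1[b<x']$. Multiplying two such expressions shows that the indicator that a rectangle contains a given pixel or bond is a sum of four terms, each depending on one corner. The multisets therefore determine how many members of the family contain each pixel and each bond.

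Consider the graph formed by the pixels and bonds contained in at least $j$ members. Since members are nested or disjoint, its components are exactly the members that have $j-1$ strict supersets in the family. ■

### Proof of Lemma 3

The variables $\tau_e$ are dependent, since their product around each unit square is one. We first show that an approximate integration by parts still holds.

**Lemma 4.** *Let $\Phi$ be a smooth real function of one real variable per bond. Suppose that its partial derivatives of order $i$ are bounded in absolute value by $b^i$, for $i=1,2,3$. Under the law on images proportional to $e^{\Phi(\tau)}$, every bond $e$ satisfies*

$$\mathbf E[\tau_e-\partial_e\Phi(\tau)]=O(b^3).$$

**Proof.** The claim is trivial for $b\ge1$, so let $b<1$. Let $e=pq$, and obtain $y$ from $\tau$ by setting to zero the at most seven coordinates of bonds touching $p$ or $q$. Subscripts on $\Phi$ denote derivatives at $y$. Let $p'$ range over the neighbors of $p$ other than $q$, and $q'$ over those of $q$ other than $p$.

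Fix all pixels except $p$ and $q$. A second-order Taylor expansion at $y$ gives

$$\Phi(\tau)=\text{const}+hu_p+h'u_q+ju_pu_q+O(b^3),$$

where

$$h=\sum_{p'}\Phi_{pp'}u_{p'}+O(b^2),\quad h'=\sum_{q'}\Phi_{qq'}u_{q'}+O(b^2),\quad j=\Phi_e+\sum_{p',q'}\Phi_{pp',qq'}u_{p'}u_{q'}.$$

Up to $O(b^3)$, the conditional mean of $\tau_e$ is

$$\frac{\tanh j+\tanh h\tanh h'}{1+\tanh j\tanh h\tanh h'}=\Phi_e+\sum_{p',q'}\big(\Phi_{pp',qq'}+\Phi_{pp'}\Phi_{qq'}\big)u_{p'}u_{q'}+O(b^3).$$

Also, $\partial_e\Phi(\tau)=\Phi_e+\sum_f\Phi_{e,f}\tau_f+O(b^3)$, where $f$ ranges over the bonds touching $p$ or $q$.

The grid has no triangles, so $p'\ne q'$. Every term in the last two sums thus has the form $g(\mathbf u)u_xu_{x'}$ with $x\ne x'$. Here $g=O(b^2)$, and flipping $u_x$ changes $g$ by $O(b^3)$. This flip reverses the sign of $u_xu_{x'}$ and changes the probability of the image by a factor $1+O(b)$. Pairing each image with its flip shows that each term has mean $O(b^3)$. ■

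Taking $\Phi$ linear in Lemma 4 gives

$$\partial_e\psi(\theta)=\theta_e+O(\beta^3)\qquad\text{whenever }\|\theta\|_\infty\le3\beta.\tag{11}$$

For $0\le s\le1$, define

$$w_s(\xi)=\mu_{\beta\mathbf 1+s\xi}/\mu,\qquad W_s=\mathbf E_\xi w_s(\xi),\qquad d(s)=-\mathbf E_\mu\log W_s.$$

Then $d(0)=0$, and $d(1)$ is the relative entropy to be bounded. For a fixed image, let $\langle\cdot\rangle$ denote the average over independent $\xi,\xi'$, each with its law reweighted by $w_s/W_s$. Differentiation gives

$$d'(s)=-\mathbf E_\mu\big\langle\xi\cdot\big(\tau-\nabla\psi(\beta\mathbf 1+s\xi)\big)\big\rangle.\tag{12}$$

Consider the joint law of $(\mathbf u,\xi)$ in this expectation. Given $\xi$, the image has law proportional to $e^{\Phi(\tau)}$, where

$$\Phi(y)=(\beta\mathbf 1+s\xi)\cdot y-\log\mathbf E_{\xi'}\exp\big(s\xi'\cdot y-\psi(\beta\mathbf 1+s\xi')\big).$$

The derivatives of the logarithm are joint cumulants of variables bounded by $\beta$. Lemma 4 therefore applies with $b=3\beta$, and gives

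$$\mathbf E[\tau_e|\xi]=\beta+s\xi_e-s\,\mathbf E\big[\langle\xi_e\rangle\,\big|\,\xi\big]+O(\beta^3).$$

Substitute this and Eq. (11) into Eq. (12). Since $\|\xi\|_1\le\beta N$,

$$d'(s)=s\,\mathbf E_\mu\langle\xi\cdot\xi'\rangle+O(\beta^4N).\tag{13}$$

Note that $\langle\xi\cdot\xi'\rangle=\|\langle\xi\rangle\|_2^2\ge0$.

Next, for fixed $\xi$ and $\xi'$, Eq. (11) gives

$$\log\mathbf E_\mu[w_s(\xi)w_s(\xi')]=\int_0^s\xi\cdot\big[\nabla\psi(\beta\mathbf 1+x\xi+s\xi')-\nabla\psi(\beta\mathbf 1+x\xi)\big]dx=s^2\xi\cdot\xi'+O(\beta^4N).$$

Two applications of Jensen's inequality now yield

$$\begin{aligned}\mathbf E_\mu\langle\xi\cdot\xi'\rangle&\le\mathbf E_\mu\log\langle e^{\xi\cdot\xi'}\rangle\\&=\mathbf E_\mu\log\mathbf E_{\xi,\xi'}\big[w_s(\xi)w_s(\xi')e^{\xi\cdot\xi'}\big]+2d(s)\\&\le\log\mathbf E\,e^{(1+s^2)\xi\cdot\xi'}+O(\beta^4N)+2d(s).\end{aligned}$$

The function $x\mapsto\log\mathbf E\,e^{x\xi\cdot\xi'}$ is convex, vanishes at zero, and has derivative $\|\mathbf E\xi\|_2^2\ge0$ there. Its value at $1+s^2$ is thus at most $\Gamma$. By Eq. (13),

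$$d'(s)\le2d(s)+\Gamma+C\beta^4N.$$

Integrating gives $d(1)\le\tfrac12(e^2-1)(\Gamma+C\beta^4N)$. ■
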